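# Learning Shortest Anypaths from End-to-End Delays Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**—Regret guarantees for anypath routing have relied on reports of which neighbors heard each transmission. We show that such reports are unnecessary. The source chooses an anypath for each of $T$ packets and observes only the total number of transmissions that the packet needed. We assume a known acyclic topology on $N$ nodes, stationary links with delivery probability at least a known $p>0$, and independence between transmissions. Links leaving the same node may be arbitrarily correlated. We give a polynomial-time algorithm with regret at most $\mathrm{poly}(N,1/p)\cdot\min\{\sqrt T\log T,\ \log^2T/\Delta\}$, where $\Delta$ is the optimality gap. The polynomial has large degree. The result extends to acyclic Markov decision processes with bounded costs and unobserved states, provided that every edge can be crossed surely by a known action. We also prove a lower bound of order $N\sqrt T$ for $T\ge N^8$. If link probes can be bought at unit cost, this lower bound is tight up to logarithms for constant $p$ and logarithmic depth.

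**Index Terms**—Wireless networks, anypath routing, end-to-end feedback, link correlation, online learning, multi-armed bandits.

## I. Introduction

In anypath routing, a node broadcasts a packet to an ordered list of neighbors, and the first listed neighbor that hears it takes over [2]. Nourzad and Krishnamachari [1] learn the best lists by estimating the links with scheduled dummy broadcasts. They give a regret bound of $O(N^22^{N_{max}}\log^2T)$, where $N_{max}$ is the largest number of neighbors. Their method needs the outcomes of individual transmissions, which the party choosing the routes may not have.

Single-path routing can do without these outcomes. The cost of a path is linear in its known incidence vector, so end-to-end delays suffice [5]–[7]. The authors of [1] point out this contrast: Liu and Zhao [7] observe no individual links, but do not use anypaths. We ask whether one can have both advantages.

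There are three obstacles.

1. An anypath splits traffic in unknown proportions, so there is no known feature vector in which its cost is linear.
2. Correlated links have exponentially many parameters, and delays do not identify them. Even two links in series can be exchanged without changing the law of the delay.
3. Forcing packets through a node in order to test it can cost a constant per packet. Resolving a difference $\varepsilon$ then costs order $\varepsilon^{-2}$, whereas $\sqrt T$ regret allows only order $\varepsilon^{-1}$.

Our results assume a known horizon $T$, a known acyclic topology, and stationary memoryless links with delivery probability at least a known $p$.

- **End-to-end delays suffice (Theorem 1).** Regret $\mathrm{poly}(N,1/p)\sqrt T\log T$ is attainable in polynomial time under arbitrary correlation. The same algorithm has a gap-dependent $\log^2T$ bound. It sends only data packets on ordinary anypaths.
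- **The method applies beyond routing (Theorem 2).** It covers acyclic Markov decision processes (MDPs) with bounded costs in which every edge can be crossed surely by a known action, when only the total cost is observed.
- **With paid probes, the rate is nearly determined (Theorems 3 and 4).** For constant $p$, logarithmic depth and $T\ge N^8$, it is $N\sqrt T$ up to logarithms.

The exponents in Theorems 1 and 2 are large. These theorems establish polynomial learnability and do not give a practical protocol.

The main idea is a dichotomy. To improve a node's list cheaply, we need a nearly optimal anypath that visits the node often, yet visits are invisible. If forcing the node onto one link noticeably increases the delay, that increase measures the traffic through the node, and we can maximize it. Otherwise, forcing is nearly free, and we can steer packets through the node as we wish.

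Section II reviews earlier work, and Section III defines the model. Section IV presents the algorithm, which Section V analyzes. Section VI proves lower bounds, and Section VII concludes.

## II. Related Works

Tehrani, Zhao and Javidi [3] obtain logarithmic regret for opportunistic routing under an unknown broadcast model. TSOR [4] uses Thompson sampling, and [1] uses deterministic exploration. All three observe receptions at individual nodes. Correlation between receptions affects the choice of forwarders in practice [9].

For single paths, Awerbuch and Kleinberg [5] learn from end-to-end feedback, and linear bandit methods give $\sqrt T$ regret [6]. Liu and Zhao [7] and Talebi et al. [8] study stochastic links. These methods use the linearity that anypaths lack.

The closest work is by Zhuo, Gupta and Nagarajan [10], who study episodic MDPs in which only the total reward is observed. They obtain $\sqrt T$ regret with a factor exponential in the horizon, which is unavoidable in general, and better bounds for an ordered subclass. Theorem 2 gives a condition under which the factor is polynomial. Gatmiry et al. [11] obtain polynomial $\sqrt T$ bounds for the single-item prophet inequality and Pandora's box under this feedback. We know of no earlier such bound for anypath routing.

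We borrow several tools. Narrowing a family of orders by swap tests appears in [11]. Our backward pass is a form of policy search by dynamic programming [12]. Combining that method with a policy cover follows work such as [13], where states can be decoded from observations. Here the cover must be built without any observation of the states.

## III. Background

### A. Single-rate Anypath Routing

The network is a known directed acyclic graph with nodes $1,\dots,N$ and links $\mathcal E$. Links go from lower to higher indices. Every node lies on a path from the source $1$ to the destination $N$, and paths have at most $H$ hops. Node $i$ has out-neighbors $\mathcal N_i$, with $|\mathcal N_i|\le d$.

A transmission by $i$ is heard by a random set $R\subseteq\mathcal N_i$. Its law is unknown and depends only on $i$, and different transmissions are independent. We assume that $\Pr(j\in R)\ge p$ for every $j\in\mathcal N_i$, where $p$ is known.

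A *list* $a$ is a nonempty ordered subset of $\mathcal N_i$. The node transmits until some listed neighbor hears the packet. The first such neighbor in the list *wins* and takes the packet. Let $p_a=\Pr(R\cap a\neq\emptyset)$, and let $q_i(j|a)$ be the probability that the eventual winner is $j$. For a vector $V$, put

$$Q_i(a;V)=\frac1{p_a}+\sum_j q_i(j|a)V_j .$$

An *anypath* $\pi$ assigns a list $\pi_i$ to each $i<N$. Its remaining costs and the shortest anypath distances satisfy

$$V_i^\pi=Q_i(\pi_i;V^\pi),\qquad D_i=\min_aQ_i(a;D),\qquad V^\pi_N=D_N=0.$$

Write $f(\pi)=V_1^\pi$ and $\gamma_i(a)=Q_i(a;D)-D_i\ge0$. Let $x_i(\pi)$ be the probability of visiting $i$. It depends only on the earlier lists $\pi_{<i}$.

We write $\pi[i\to a]$ for $\pi$ with its list at $i$ replaced by $a$, and $\pi[i\to k]$ when $a$ is the singleton $(k)$. Telescoping $D$ along the route gives (1), and conditioning on a visit to $i$ gives (2):

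$$f(\pi)=D_1+\sum_{i<N}x_i(\pi)\gamma_i(\pi_i),\tag{1}$$

$$f(\pi[i\to a])-f(\pi)=x_i(\pi)\big(Q_i(a;V^\pi)-V_i^\pi\big).\tag{2}$$

### B. End-to-End Feedback

For packet $t$, the learner chooses $\pi^t$ and observes only its *delay*, the total number of transmissions. The horizon $T\ge2$ is known, and

$$\mathcal R_T=\mathbb E\sum_{t\le T}\big(f(\pi^t)-D_1\big).$$

Let $\Delta$ be the smallest positive value of $f(\pi)-D_1$. If there is none, the regret is zero.

Put $L=H/p$. A delay is dominated by a sum of $H$ independent geometric variables of mean $1/p$. It therefore has mean at most $L$ and second moment at most $2L^2$. For $0<e\le L$, the median-of-means estimator [14] uses $\Theta(L^2e^{-2}\log T)$ packets to estimate $f(\pi)$ within $e$, with failure probability at most $T^{-2}$.

### C. Steerable MDPs

On the same kind of graph, let each state have at most $A$ actions. An action draws a cost in $[0,1]$ and an out-neighbor from an unknown joint law. The learner chooses one action per state and observes only the total cost of the episode.

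We call the MDP *steerable* if, for every edge $(i,k)$, a known action at $i$ moves to $k$ with probability one. In routing, singleton lists play this role.

## IV. End-to-End Anypath Routing

Set

$$M=\left\lceil\max\{1000,\ |\mathcal E|+1,\ 80d^3/p\}\right\rceil,\qquad \eta=M^{-16}.$$

Note that $N\le M$. The algorithm runs in phases with tolerances $\varepsilon=\varepsilon_0,\varepsilon_0/2,\dots$, where $\varepsilon_0=4ML$. It keeps an incumbent anypath $v$, initially arbitrary, and stops after $T$ packets. In a given phase, define

$$W(\pi)=\varepsilon+f(\pi)-D_1.$$

**Readings.** Each phase first obtains an estimate $\hat f$ of $f(v)$ within $\eta\varepsilon$. To *read* $\pi$, estimate $f(\pi)$ within $\eta z$ for $z=\varepsilon_0,\varepsilon_0/2,\dots,\varepsilon$, stopping early if an estimate exceeds $\hat f+3z$. The last estimate is $\tilde f(\pi)$, and it is reused throughout the phase. Put

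$$\widetilde W(\pi)=\max\{\varepsilon,\ \varepsilon+\tilde f(\pi)-\hat f\}.$$

**Routines at one node.** The following routines request a numerical reading for each list they consider. The caller specifies how that reading is formed.

- $\mathrm{Sort}(S)$ maintains a strict partial order $\prec$ on a set $S$ of neighbors, initially empty. For each incomparable pair $\{j,k\}$, let $B$ contain all predecessors of $j$ or $k$. Read two linear extensions $(B,j,k,\text{rest})$ and $(B,k,j,\text{rest})$ that differ only by this swap. Select the pair whose readings differ most, order it as in the lower reading, and take the transitive closure. Repeat until the order is total, and call the result $a_S$. The *reading of $S$* is the reading of $a_S$.

- $\mathrm{Improve}(a_0)$ starts with the current set $S$ equal to the set of $a_0$. It considers each other neighbor $c$ once, adding it if $S+c$ reads lower than $S$ and rejecting it otherwise. Then, while $|S|>1$, it deletes the $c$ for which $S-c$ reads lowest. Among all sets that were current at some time, it takes the one with the lowest reading and returns its list $a_S$.

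- $\mathrm{Reach}(a_0,k)$ runs Sort on $a_0\cup\{k\}$. For each partial order encountered, including the first and last, it records a linear extension in which $k$ is preceded only by its predecessors. It returns these lists.

Improve and Reach each read at most $2d^6\le M^2$ lists, and Reach returns at most $d^2\le M$ lists.

**Backward pass.** Suppose that a family $\mathcal U_i$ of anypaths is available for every $i<j$. The routine $\mathrm{Pass}(j,k,\Lambda)$ uses

$$\tilde g(\pi)=\tilde f(\pi)-\Lambda\big(\tilde f(\pi[j\to k])-\tilde f(\pi)\big).$$

It sets $w_l=v_l$ for $l\ge j$. For $i=j-1,\dots,1$, it sets $w_i=\mathrm{Improve}(v_i)$, where the reading of a list $a$ is

$$\sum_{u\in\mathcal U_i}\frac{\tilde g(u_{<i}\,a\,w_{>i})}{\widetilde W(u)}.\tag{3}$$

We say that the pass *examines* the anypaths $u_{<i}\,a\,w_{>i}$ in these readings. It returns $w$. The *plain pass* has $j=N$, $\Lambda=0$ and $\tilde g=\tilde f$.

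At node $j$, define the *score*

$$\tilde\sigma_k(\pi)=\frac{\tilde f(\pi[j\to k])-\tilde f(\pi)}{\widetilde W(\pi)}.$$

**Algorithm 1: one phase**

1. Estimate $\hat f$. Set $\mathcal U_1=\{v\}$, label node 1 *loud*, and set $u^1=v$.
2. For $j=1,\dots,N-1$, do the following, skipping (a)–(c) when $j=1$.
   - (a) Call a link $(i,k)$ *eligible* if $i<j$ is loud and some path from $k$ to $j$ has only quiet nodes before $j$. The case $k=j$ is allowed. For each eligible link and each $a\in\mathcal A_{ik}$, modify $u^i[i\to a]$ to use singleton lists along one such path. These anypaths form $\mathcal U_j$.
   - (b) Let $\hat\sigma$ be the largest score $\tilde\sigma_k(u)$ over $u\in\mathcal U_j$ and $k\in\mathcal N_j$. Label $j$ *quiet* if $\hat\sigma<M^{-5}$, and *loud* otherwise.
   - (c) If $j$ is loud, fix a maximizing $k$. Run $\mathrm{Pass}(j,k,\Lambda)$ for every power of two $\Lambda\in[2/(M^3\hat\sigma),\,16/\hat\sigma]$. Let $u^j$ be the examined anypath with the highest score $\tilde\sigma_k$.
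   - (d) If $j$ is loud, set $\mathcal A_{jk}=\mathrm{Reach}(v_j,k)$ for every $k\in\mathcal N_j$, reading a list $a$ as $\tilde f(u^j[j\to a])$.
3. Replace $v$ by the output of the plain pass, and halve $\varepsilon$.

## V. Performance Analysis

### A. One Node

Fix a node with neighbors $\mathcal N$ and arbitrary real values $V_j$. Write $Q(a)=Q_i(a;V)$, $Q^*=\min_aQ(a)$ and $\Gamma(a)=Q(a)-Q^*$. For $\rho>0$, put $h(a)=\rho+\Gamma(a)$.

Call the readings *$(\alpha,\rho)$-accurate* if there are constants $\beta$ and $X>0$ such that every list $a$ actually read has a reading within $X\alpha h(a)$ of $\beta+XQ(a)$. Increasing affine changes of the readings do not affect the routines. We may therefore assume that each reading lies in $(1\pm\alpha)h(a)$. Lemmas 1–3 assume such readings, with $\alpha\le1/(2M)$.

For a nonempty set $S$, let $F(S)$ be the least value of $Q$ over its orderings, and let $h(S)=\rho+F(S)-Q^*$. Let $m_S=\min_{j\in R\cap S}V_j$, with $\min\emptyset=\infty$. Ordering by increasing value attains $F(S)$. Define

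$$\Phi_y(S)=\mathbb E(y-m_S)^+,\qquad \Psi_y(S)=\mathbb E[y-m_S;\ m_S<\infty]=1+p_S\,(y-F(S)).$$

The function $\Phi_y$ is submodular, because it is an expected maximum of nonnegative weights.

For every list, $p_a\Gamma(a)=1-\mathbb E[Q^*-V_{\rm winner};\ R\cap a\ne\emptyset]$. The right side is smallest for the sorted list of neighbors with $V_j<Q^*$, which is nonempty. The smallest value of the left side is zero. Hence $\Phi_{Q^*}(\mathcal N)=1$, and

$$p_a\Gamma(a)=\mathbb E\Big[(Q^*-m_{\mathcal N})^+-(Q^*-V_{\rm winner})\mathbf 1\{R\cap a\ne\emptyset\}\Big].\tag{4}$$

The integrand in (4) is nonnegative. Since the best neighbor hears with probability at least $p$, we also have

$$\Phi_y(\mathcal N)\ge1+p(y-Q^*)\qquad(y\ge Q^*).\tag{5}$$

In Sort, the two lists that test $\{j,k\}$ differ in true cost by the *test value*

$$\Pr(j,k\in R,\ R\cap B=\emptyset)\,|V_j-V_k|/p_S.\tag{6}$$

Let $\omega$ be the largest test value for the current partial order, with $\omega=0$ for a total order.

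**Lemma 1 (Sort).** *Let $\tau\ge16\alpha h(S)$, and call the first partial order with $\omega\le\tau$ critical. Up to and including that order, $j\prec k$ implies $V_j<V_k$, and every linear extension satisfies*

$$h(a)\le h(S)+d^2\omega.$$

*Each step leading to the critical order selects a pair with test value at least $\omega/2$.*

*Proof:* Suppose that all current relations are correct, and let $a$ be a linear extension. Then $p_S(Q(a)-F(S))$ is the expected excess of the winner's value over $m_S$, counted as zero when $R\cap S=\emptyset$.

When this excess is positive, let $j$ be the winner and let $k$ attain $m_S$. No predecessor of $j$ is in $R$, because $j$ wins. No predecessor of $k$ is in $R$, because $k$ has least value. In particular, $j$ and $k$ are incomparable. Summing (6) over pairs gives $Q(a)-F(S)\le d^2\omega$.

If $\omega>\tau$, each reading has error at most $\alpha(h(S)+d^2\omega)\le\omega/8$. The largest measured difference is then at least $3\omega/4$. The corresponding true difference has the same sign and size at least $\omega/2$. The new relation is therefore correct, and induction finishes the proof. ∎

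The output $a_S$ extends the critical order. Taking $\tau=16\alpha h(S)$ gives $h(a_S)\le(1+16d^2\alpha)h(S)$. With $\nu=20d^2\alpha\le1/(8d)$, it follows that

$$S'\text{ reads no higher than }S\quad\Longrightarrow\quad h(S')\le h(a_{S'})\le(1+\nu)h(S).\tag{7}$$

**Lemma 2 (Improve).** *The routine returns a list $a$ that it has read, with $\Gamma(a)\le M\alpha\,h(a_0)$.*

*Proof:* We need two facts about a set $U$ with $|U|\ge2$ and an element $c\in U$. First,

$$\Phi_y(U)-\Phi_y(U-c)\le\big(F(U-c)-F(U)\big)^+\quad\text{if }y\le z:=\max\{F(U),F(U-c)\}.\tag{8}$$

The left side vanishes if $V_c\ge y$. Otherwise it is at most $\Psi_z(U)-\Psi_z(U-c)$, as one checks pointwise in the cases $m_{U-c}<\infty$ and $m_{U-c}=\infty$. This last difference is $F(U-c)-F(U)$ multiplied by either $p_U$ or $p_{U-c}$, which proves (8).

Second, call $U$ *tight* if $V_c\le F(U)$ for all $c\in U$. Singletons are tight, and tight sets satisfy $\Phi_{F(U)}(U)=1$. If $U$ is not tight, deleting an element $c$ of largest value cannot decrease $\Psi_{F(U)}$. Thus $F(U-c)\le F(U)$.

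Put $h_0=h(a_0)$. Follow Improve until the first tight current set $S'$ of the deletion stage, counting the set with which that stage starts. By (7) and the second fact, each change multiplies $h$ by at most $1+\nu$. There are at most $2d$ changes, so all these current sets have $h\le2h_0$. Let $y$ be the least value of $F$ among them.

Every $c\notin S'$ was rejected or deleted exactly once. Take $U=S+c$ for a rejection and $U=S$ for a deletion, where $S$ was current at that time. In both cases, (7) gives $F(U-c)-F(U)\le2\nu h_0$.

Remove these elements from $\mathcal N$ in the order in which they were discarded. Just before each removal, the remaining set contains the corresponding $U$. Submodularity, (5) and (8) give

$$1+p(y-Q^*)\le\Phi_y(\mathcal N)\le\Phi_y(S')+2d\nu h_0\le1+2d\nu h_0.$$

By (7), the returned list satisfies

$$\Gamma(a)\le y-Q^*+2\nu h_0\le4d\nu h_0/p\le M\alpha h_0.\qquad∎$$

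**Lemma 3 (Reach).** *Suppose that $\Gamma(a_0)\le\rho$. For every list $b$ with $q(k|b)>0$, some list $a$ returned by $\mathrm{Reach}(a_0,k)$ satisfies*

$$\frac{h(a)}{q(k|a)}\le M\,\frac{h(b)}{q(k|b)}.$$

*Proof:* Put $\ell=h(b)/q(k|b)$ and $S=a_0\cup\{k\}$. Condition on $k$ winning a transmission under $b$. By (4), the nonnegative variable $V_k-\min\{m_{\mathcal N},Q^*\}$ then has mean at most $\ell$. Hence $V_k\le Q^*+\ell$, and Markov's inequality gives

$$\Pr(k\in R,\ m_{\mathcal N}\ge V_k-2\ell)\ge \frac{p\,q(k|b)}2\ge\frac{p\rho}{2\ell}.\tag{9}$$

Every ordering $a$ of $S$ satisfies

$$h(S)\le2\rho+\ell\,q(k|a).\tag{10}$$

This is immediate if $k\in a_0$. Otherwise, append $k$ to $a_0$. The resulting list costs $(1-q_0)Q(a_0)+q_0V_k$, where $q_0\le q(k|a)$ is the probability that $k$ wins from last place. This gives (10).

Apply Lemma 1 with $\tau=h(S)/d^2$. There are two cases.

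*Every predecessor of $k$ in the critical order has value below $V_k-2\ell$.* Let $a$ be the list recorded for that order. By (9), $q(k|a)\ge p\rho/(2\ell)$. Therefore

$$h(a)\le2h(S)\le(8/p+2)\,\ell\,q(k|a).$$

*Some predecessor has value at least $V_k-2\ell$.* A chain of correctly selected relations joins it to $k$. The last of these, $j\prec k$, has $V_k-V_j\le2\ell$. Let $a$ be the list recorded just before this relation was selected. At that step $\omega>\tau$, and (6) gives $\omega/2\le2\ell\,q(k|a)$. Therefore

$$h(a)\le2d^2\omega\le8d^2\ell\,q(k|a).$$

Both coefficients are at most $M$. ∎

### B. One Phase

Define the price of visiting node $j$ by

$$r_j=\min_{\pi:\,x_j(\pi)>0}\frac{W(\pi)}{x_j(\pi)}.$$

Then $r_1=\varepsilon$, $r_j\ge\varepsilon$, and $x_j(\pi)r_j\le W(\pi)$ for every $\pi$. Call the incumbent *good* if $V_j^v-D_j\le r_j/(4M)$ for all $j$.

Lemmas 4–6 assume that $v$ is good and that all readings satisfy

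$$|\tilde f(\pi)-f(\pi)|\le\eta W(\pi),\qquad|\widetilde W(\pi)-W(\pi)|\le W(\pi)/4.\tag{11}$$

Call a list $a$ at $l$ *cheap* if $\gamma_l(a)\le r_l/(2M)$. The lists of $v$ are cheap. In (1), cheap lists contribute at most $W(\pi)/2$ in total. Hence, if $\pi$ uses cheap lists at all nodes from $i$ on,

$$W(\pi)\le2\Big(\varepsilon+\sum_{l<i}x_l(\pi)\gamma_l(\pi_l)\Big).\tag{12}$$

In particular, $W(\pi_{<i}v_{\ge i})\le2W(\pi)$ for every $\pi$.

Call $\mathcal U_i$ a *cover* if it has at most $M^2$ members, all members agree with $v$ from node $i$ on, and some *covering member* $u$ satisfies $W(u)\le M^3r_ix_i(u)$.

At node $j$, put $s_k=Q_j((k);V^v)-V_j^v$. If $\pi$ agrees with $v$ from $j$ on, then (2) gives $f(\pi[j\to k])-f(\pi)=x_j(\pi)s_k$. Thus, up to an additive constant, $\tilde g$ estimates

$$G(\pi)=W(\pi)-\lambda x_j(\pi),\qquad\lambda=\Lambda s_k.$$

For the plain pass, $\lambda=0$.

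**Lemma 4 (Backward pass).** *Suppose that $\mathcal U_i$ is a cover for all $i<j$, that $0\le\Lambda\le16M^5$, and that $\lambda\ge0$. Suppose also that every examined anypath has $G\ge W/2$. Then, for every $i\le j$ and every $\pi$ agreeing with $v$ from $j$ on,*

$$G(\pi_{<i}w_{\ge i})\le G(\pi)+M^{-2}W(\pi).\tag{13}$$

*Proof:* Let $V_l$ be $V_l^w$ minus $\lambda$ times the probability of visiting $j$ from $l$ under $w$. Let $\Gamma_i$ be the local gap at $i$ for these values. It depends only on $w_{>i}$. We prove by downward induction on $i<j$ that

$$\Gamma_i(w_i)\le M^{-3}r_i.$$

This bound at node $l$ implies

$$G(\pi_{<l}w_{\ge l})-G(\pi_{\le l}w_{>l})\le x_l(\pi)\Gamma_l(w_l)\le M^{-3}W(\pi).$$

Summing over $i\le l<j$ gives (13).

Now fix $i$, and assume the bound at all later nodes before $j$. For $u\in\mathcal U_i$, inequality (13) at $i+1$ gives $G(u_{<i}\,v_i\,w_{>i})\le2W(u)$. Hence

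$$G(u_{<i}\,a\,w_{>i})\le2W(u)+x_i(u)\big(\Gamma_i(a)-\Gamma_i(v_i)\big).\tag{14}$$

By (11), the error of $\tilde g$ on an examined anypath is at most

$$\eta\big((1+2\Lambda)W+\lambda x_j\big)\le4(1+\Lambda)\eta G\le M^{-10}G.$$

Without errors, (3) would be a constant plus $XQ_i(a;V)$, where

$$X=\sum_{u\in\mathcal U_i}\frac{x_i(u)}{\widetilde W(u)}\ge\frac1{2M^3r_i}.$$

By (14), the error of (3) is at most $M^{-10}(4M^2+X\Gamma_i(a))$. The readings are therefore $(M^{-10},\rho)$-accurate with $\rho=8M^5r_i$.

Apply (14) with the covering member and $a=w_i$. That anypath was examined, so the left side is nonnegative. Thus $\Gamma_i(v_i)\le\Gamma_i(w_i)+\rho$. Lemma 2 now gives

$$\Gamma_i(w_i)\le M^{-9}\big(2\rho+\Gamma_i(w_i)\big).$$

Hence $\Gamma_i(w_i)\le32M^{-4}r_i\le M^{-3}r_i$. ∎

**Lemma 5 (Covers).** *For every $j<N$:*

*(a) $\mathcal U_j$ is a cover.*

*(b) If $j$ is quiet, all its singleton lists are cheap.*

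*(c) If $j$ is loud, then $u^j$ agrees with $v$ from $j$ on, and $W(u^j)\le64r_jx_j(u^j)$.*

*Proof:* The claims hold at $j=1$, since $W(v)\le2\varepsilon$. Assume that they hold before $j$.

*(a)* The size and agreement conditions follow from the construction. Let $\pi$ attain $r_j$. Every route to $j$ leaves its last loud node before $j$ through an eligible link. Some eligible link $(i,k)$ therefore satisfies

$$x_i(\pi)\,q_i(k|\pi_i)\ge x_j(\pi)/M.$$

Let $\Gamma$ be the local gap at $i$ for the values $V^v$, and let $h=r_i+\Gamma$. By (2) and (12), $x_i(\pi)\Gamma(\pi_i)\le W(\pi_{\le i}v_{>i})\le2W(\pi)$. Consequently,

$$h(\pi_i)/q_i(k|\pi_i)\le3Mr_j.$$

Claim (c) at $i$ and (2) give $W(u^i[i\to a])\le64x_i(u^i)h(a)$. So the readings used by Reach at $i$ are $(64\eta,r_i)$-accurate. Also $\Gamma(v_i)\le V_i^v-D_i\le r_i$. Lemma 3 supplies $a\in\mathcal A_{ik}$ with

$$h(a)/q_i(k|a)\le3M^2r_j.$$

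Let $u\in\mathcal U_j$ be built from this list. Its singleton lists ensure that $x_j(u)\ge x_i(u^i)q_i(k|a)$. All its lists after $i$ are cheap, by (b) at earlier nodes. Moreover, $\gamma_i(a)\le Q_i(a;V^v)-D_i\le h(a)$. Inequality (12) now gives

$$W(u)\le2\big(W(u^i)+x_i(u^i)\gamma_i(a)\big)\le130\,x_i(u^i)h(a).$$

Therefore $W(u)/x_j(u)\le390M^2r_j\le M^3r_j$.

*(b)* For $\pi$ agreeing with $v$ from $j$ on, define the true score $\sigma_k(\pi)=x_j(\pi)s_k/W(\pi)$. The numerator of $\tilde\sigma_k$, divided by $W$, is within $\eta(2+\sigma_k)$ of $\sigma_k$. Together with (11), this shows that the two scores agree within a factor of two whenever either is at least $40\eta$.

If $j$ is quiet, the covering member has $\sigma_k\le2M^{-5}$ for every $k$. Hence $s_k\le2M^{-2}r_j$, and

$$\gamma_j((k))\le s_k+V_j^v-D_j\le r_j/(2M).$$

*(c)* Let $k$ be the selected neighbor. Then $s_k>0$. Comparing scores at the maximizing member and at the covering member gives

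$$\hat\sigma/2\le s_k/r_j\le2M^3\hat\sigma.$$

One of the passes therefore has $4r_j\le\lambda\le8r_j$, and its $\Lambda$ is at most $16M^5$.

Suppose that every anypath examined by this pass has $G\ge W/2$. By (12), some $\pi$ agreeing with $v$ from $j$ on has $W(\pi)\le2r_jx_j(\pi)$. Lemma 4 gives

$$G(w)<2W(\pi)-\lambda x_j(\pi)\le0.$$

But $w$ was itself examined at node 1, a contradiction.

So some examined anypath has $\lambda x_j>W/2$. Its true score exceeds $s_k/(16r_j)\ge M^{-5}/32$. The anypath with the highest measured score consequently has true score at least $s_k/(64r_j)$. This is the required bound. All examined anypaths agree with $v$ from $j$ on. ∎

Part (c) restores an absolute constant at every loud node. This prevents the polynomial loss in part (a) from compounding along a route.

**Lemma 6 (Progress).** *The output of the plain pass is good for tolerance $\varepsilon/2$.*

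*Proof:* Here $G=W$, so Lemmas 4 and 5 apply. Let $\pi$ attain $r_i$, using optimal lists from $i$ on. Then

$$x_i(\pi)(V_i^w-D_i)\le f(\pi_{<i}w_{\ge i})-f(\pi)\le M^{-2}W(\pi).$$

Thus $V_i^w-D_i\le M^{-2}r_i$. Halving $\varepsilon$ reduces $r_i$ by at most a factor of two. ∎

### C. Regret

**Theorem 1 (End-to-end anypath routing).** *In the model of Sections III-A and III-B, Algorithm 1 uses $\mathrm{poly}(M,\log T)$ arithmetic operations per packet and satisfies*

$$\mathcal R_T=O\!\left(\min\left\{M^{20}L\sqrt T\log T,\ \frac{M^{39}L^2\log^2T}{\Delta}\right\}\right),$$

*where $M=O(|\mathcal E|+d^3/p)$ and $L=H/p$.*

*Proof:* At most $T$ estimates are started. With probability at least $1-1/T$, all completed estimates are accurate. The complementary event contributes at most $L$ to the regret, so assume accuracy.

The first incumbent is good, because $r_j\ge4ML$. Suppose that a phase starts with a good incumbent. Then $|\hat f-D_1|\le\varepsilon/8$.

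Write $\Delta_\pi=f(\pi)-D_1$. If a reading stops early at level $z$, then $\Delta_\pi\ge z$. Otherwise it ends at $z=\varepsilon$. In both cases $z\le W(\pi)$, which proves (11). By Lemma 6, the next phase also starts with a good incumbent.

A reading enters level $z$ only if $\Delta_\pi\le9z$. This is trivial at the first level, and at later levels it follows from not stopping at $2z$. Put $Z=L^2\eta^{-2}\log T$. A reading of a suboptimal anypath thus uses $n=O(Z/\Delta_\pi^2)$ packets, and its regret is

$$n\Delta_\pi=O\big(\min\{\sqrt{Zn},\ Z/\Delta\}\big).\tag{15}$$

The same holds for the estimate $\hat f$, since $\Delta_v\le\varepsilon$.

A pass uses at most $2M^5$ readings, and a phase has $O(M\log M)$ passes. Its other steps use $O(M^3)$ readings. The number of packets needed for $\hat f$ grows geometrically, so there are $O(\log T)$ phases and $O(M^7\log T)$ readings in total.

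Summing the second bound in (15) gives the gap-dependent result. Summing the first, using Cauchy–Schwarz and $\sum n\le T$, gives the other. All computations between packets are polynomial. ∎

The gap-dependent bound has the same $\log^2T$ growth as [1], under weaker feedback and with no factor $2^{N_{max}}$.

Networks with cycles are covered if lists may depend on the hop count. Make $N$ layered copies of the network, merge the copies of the destination, and keep the nodes on source–destination paths. A shortest anypath is loop-free [2], so the optimal cost is unchanged.

**Theorem 2 (Steerable MDPs).** *The conclusions of Theorem 1 hold for the steerable MDPs of Section III-C, with $L=H$ and $M=\max\{1000,|\mathcal E|+1,A\}$.*

*Proof:* Replace $1/p_a$ by the mean cost of action $a$, and singleton lists by steering actions. Let Improve read all actions and return the lowest. Its output has $\Gamma\le3\alpha\rho$, so Lemma 2 holds. Let Reach return all actions, so Lemma 3 holds. The rest of the proof uses no other property of lists. ∎

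For example, consider the $k$-item prophet problem with $n$ independent values, each with a known support of size at most $A$ in $[0,1]$. A state records the position and the remaining capacity. The thresholds that always accept or always reject are steering actions. Observing only the total accepted value therefore permits regret $\mathrm{poly}(n,A)\sqrt T\log T$, uniformly in $k$.

### D. Adding Dummy Broadcasts

Suppose now that the learner may also *probe*, as in the exploration phase of [1]. A probe adds one to the regret and reveals a fresh reception set at a chosen node. Data packets still reveal only their delays.

We use the following result [15]. Consider $K$ arms with known features in $\mathbb R^m$, gaps at most one and 1-subgaussian noise. If their means are within $\xi$ of a linear function of the features, phased elimination has regret $O(\sqrt{mT\log(KT)}+\xi T\sqrt m\log T)$.

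**Theorem 3 (Paid probes).** *With probes, and with no bound on computation, regret $\widetilde O(L^2N\sqrt T)$ is attainable. Here $\widetilde O$ hides powers of $\log(NLT)$.*

*Proof:* Put $n=\lceil L^2\sqrt T\rceil$ and $\delta=\sqrt{C\log(NT)/n}$, with $C$ a large constant. We may assume $L\sqrt d\,\delta\le1/2$, since otherwise the trivial bound $LT$ suffices.

Let $y_i(\pi)$ be the expected number of transmissions by $i$. For $V$ with $V_N=0$, put $\phi_i(V)=\mathbb E(V_i-\min_{j\in R}V_j)^+$, so that $\phi_i(D)=1$. The *excess* of a transmission is the value of the next holder, possibly $i$ itself, minus $\min_{j\in R\cup\{i\}}V_j$. Let $e_i(a;V)$ be its mean. Telescoping $V$ gives

$$f(\pi)=V_1+\sum_iy_i(\pi)\big(1-\phi_i(V)+e_i(\pi_i;V)\big),\tag{16}$$

and the same identity holds from any starting node.

Probe every node $n$ times, and mark empirical quantities by hats. By Hoeffding's inequality and a union bound, the following hold with probability at least $1-1/T$.

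- For every $i<N$, $|\hat\phi_i(D)-1|\le L\delta$.
- For every node and list, the empirical law of the next holder has $\ell_1$ error at most $\sqrt d\,\delta$.

All empirical delivery probabilities are then at least $p/2$, so empirical costs are at most $2L$. Applying (16) in the empirical model with $V=D$ gives $\|\hat D-D\|_\infty\le\delta_1:=2L^2\delta$. Let $P$ be the one-transmission matrix of $\pi$ on the nodes other than $N$. The identity $y-\hat y=y(P-\hat P)(I-\hat P)^{-1}$ gives $\|y-\hat y\|_1\le2L^2\sqrt d\,\delta$.

A ranking of the nodes induces lists: each node lists, in order, its neighbors ranked before it. Keep the rankings that induce nonempty lists and satisfy $\hat D_j\le\hat D_k+2\delta_1$ whenever $j$ precedes $k$. There are at most $N!$ of them. They include a ranking by $D$, which is optimal by (16).

For these candidates, every excess with respect to $\hat D$ lies in $[0,2\delta_1]$. With probability at least $1-1/T$, another $n$ probes per node give estimates $\hat e_i(a)$ of all their means within $2\delta_1\sqrt d\,\delta$. Also $c_i=1-\phi_i(\hat D)$ satisfies $|c_i|\le2\delta_1$. By (16), every candidate has

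$$f(\pi)=\Big(\hat D_1+\sum_i\hat y_i(\pi)\hat e_i(\pi_i)\Big)+\langle\hat y(\pi),c\rangle+O(L^4\sqrt d\,\delta^2).$$

The parenthesized term and $\hat y(\pi)$ are known. We therefore have a linear model of dimension $N$ with error $\widetilde O(L^2\sqrt{d/T})$.

Cap the observed delays at $O(L\log(LT))$, which changes their means by at most $1/T$. After rescaling, [15] gives regret $\widetilde O(LN\sqrt T+L^2\sqrt{dNT})$. The probes cost at most $2Nn$, and the failure events contribute $O(L)$. ∎

## VI. Lower Bounds

**Theorem 4.**

*(a) Let $N\ge8$ be a power of two and $T\ge N^8$. On networks with $d=2$, $p=1/3$ and $H=\log_2N$, every learner has worst-case regret $\Omega(N\sqrt T)$, even with probes.*

*(b) Let $n\ge2$ and $T\le2^n$. There are acyclic MDPs with $O(n)$ states and actions, with each state reached surely by a known policy, on which total-cost feedback forces worst-case regret $\Omega(T^{2/3})$.*

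*Proof:* (a) Take a complete binary tree with $n=N/4$ leaves, rooted at the source. Each transmission by an internal node is heard by exactly one child, chosen uniformly. Leaf $l$ has two private relays that always hear it. They reach the destination with probabilities $1/2+s_l\theta$ and $1/2-s_l\theta$. The signs $s_l$ are independent and uniform, and $\theta=cn/\sqrt T$ for a small constant $c$.

Call an anypath *regular* if every internal node lists both children. An irregular anypath has regret at least $1/n\ge8\theta$, since a highest singleton list has gap one and is visited with probability at least $1/n$. A regular anypath loses at least $8\theta/n$ for each leaf that puts its worse relay first. Every anypath therefore loses at least $8\theta$ times the fraction of such leaves.

Under a regular anypath, the delay is a constant plus a mixture of two geometric laws $g_+$ and $g_-$. Flipping one sign changes the mixture weight by $1/n$. The resulting Kullback–Leibler divergence is at most

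$$\frac1{n^2}\sum_m\frac{(g_+(m)-g_-(m))^2}{\min\{g_+(m),g_-(m)\}}=O(\theta^2/n^2).$$

For an irregular anypath or a probe, it is $O(\theta^2)$.

We may assume regret at most $n\sqrt T$ for every sign vector. The expected number of irregular packets and probes is then at most $n^2\sqrt T\le T/n^2$. Flipping one sign thus has total divergence $O(c^2)\le1/2$. By Pinsker's inequality, each packet's anypath puts the worse relay first at each leaf with probability at least $1/4$. The average regret is at least $2\theta T$.

(b) Take a chain of states $1,\dots,n+1$ and a uniform secret $s\in\{0,1\}^n$. At state $l\le n$, action $s_l$ advances at no cost. The other action ends the episode with a Bernoulli$(1/2)$ cost. State $n+1$ ends it with a Bernoulli$(1/2-\theta)$ cost, where $\theta=T^{-1/3}/10$. From the source, one may enter state 1 for free or take a shortcut to any later state at cost one.

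Stop the learner after $\lceil T^{2/3}\rceil$ shortcuts, and compare with the model $\theta=0$. In that model, observations do not depend on $s$. The secret is played without a shortcut at most $T2^{-n}\le1$ times on average. With probability at least $1/2$, it is so played at most $T/2$ times.

Only these plays and the shortcuts distinguish the two models, each by divergence at most $4\theta^2$. The average total divergence is at most $0.12$. By Pinsker's inequality, the same event has probability at least $1/4$ in the true model. On that event, the regret is at least $\min\{T^{2/3},\theta T/2\}$. ∎

Part (a) shows that the exponent of $T$ in Theorem 1 is optimal. It also matches Theorem 3 up to logarithms on these networks. Part (b) shows that steerability in Theorem 2 cannot be weakened to knowing a sure route to each state.

## VII. Conclusion and Future Work

On a known acyclic network with stationary memoryless links of delivery probability at least $p$, end-to-end delays suffice to learn the shortest anypath with regret $\mathrm{poly}(N,1/p)\sqrt T\log T$. No link estimates are needed, and the links leaving a node may be arbitrarily correlated. The proof uses the option of listing a single neighbor, which either reveals the traffic through a node or redirects that traffic at little cost.

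The main open question is the degree of the polynomial. We do not know whether the $N\sqrt T$ rate of Theorem 3 is attainable without probes, or in polynomial time. Unknown topologies and links that change over time also remain to be treated.

## References

[1] N. Nourzad and B. Krishnamachari, "Smart routing with precise link estimation: DSEE-based anypath routing for reliable wireless networking," arXiv:2405.10377, 2024.

[2] R. Laufer, H. Dubois-Ferrière and L. Kleinrock, "Multirate anypath routing in wireless mesh networks," *IEEE INFOCOM*, 2009.

[3] P. Tehrani, Q. Zhao and T. Javidi, "Opportunistic routing under unknown stochastic models," *IEEE CAMSAP*, 2013.

[4] Z. Huang, Y. Xu and J. Pan, "TSOR: Thompson sampling-based opportunistic routing," *IEEE Trans. Wireless Commun.*, vol. 20, no. 11, 2021.

[5] B. Awerbuch and R. Kleinberg, "Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches," *STOC*, 2004.

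[6] V. Dani, T. Hayes and S. Kakade, "Stochastic linear optimization under bandit feedback," *COLT*, 2008.

[7] K. Liu and Q. Zhao, "Adaptive shortest-path routing under unknown and stochastically varying link states," *WiOpt*, 2012.

[8] M. S. Talebi, Z. Zou, R. Combes, A. Proutiere and M. Johansson, "Stochastic online shortest path routing: The value of feedback," arXiv:1309.7367.

[9] A. Basalamah, S. M. Kim, S. Guo, T. He and Y. Tobe, "Link correlation aware opportunistic routing," *IEEE INFOCOM*, 2012.

[10] Z. Zhuo, A. Gupta and V. Nagarajan, "Learning Markov decision processes under fully bandit feedback," arXiv:2602.02260, 2026.

[11] K. Gatmiry, T. Kesselheim, S. Singla and Y. Wang, "Bandit algorithms for prophet inequality and Pandora's box," *SODA*, 2024.

[12] J. A. Bagnell, S. Kakade, A. Ng and J. Schneider, "Policy search by dynamic programming," *NIPS*, 2003.

[13] D. Misra, M. Henaff, A. Krishnamurthy and J. Langford, "Kinematic state abstraction and provably efficient rich-observation reinforcement learning," *ICML*, 2020.

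[14] G. Lugosi and S. Mendelson, "Mean estimation and regression under heavy-tailed distributions: A survey," *Found. Comput. Math.*, vol. 19, 2019.

[15] T. Lattimore, C. Szepesvári and G. Weisz, "Learning with good feature representations in bandits and in RL with a generative model," *ICML*, 2020.
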